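# Stochastic AUC Optimization With the Hinge and Logistic Losses in Õ(√d) Iterations

Claude

*Autonomous unpublished manuscript*

Area under the ROC curve (AUC) is usually maximized by minimizing a convex loss averaged over all pairs of examples with opposite labels. For the square loss, Natole, Ying and Lyu eliminated the pairs and obtained linear convergence, at a rate that depends on the regularization parameter. They left the hinge and logistic losses open. We propose a stochastic mini-batch algorithm for the empirical risk of linear scoring functions under the hinge, squared hinge or logistic loss, with an optional elastic net penalty. Given a bound on the norm of a minimizer, it reaches accuracy $\varepsilon$ with probability at least $2/3$ in $\tilde O(\sqrt d)$ iterations and $\tilde O(\sqrt d\,\mathrm{nnz}+d^{\omega+1})$ operations in exact real arithmetic. Here $d$ is the dimension, $\mathrm{nnz}$ is the number of examples plus the number of non-zero features, and $\omega<2.38$ is the exponent of matrix multiplication. The accuracy, the regularization parameters and the norm bounds enter only through logarithms. To our knowledge, this improves on the best previous bound of this kind whenever $\mathrm{nnz}\gg d^{\omega}$, and by a factor of $\sqrt d$, up to logarithms, once $\mathrm{nnz}\ge d^{\omega+1/2}$.

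**Keywords:** AUC maximization, linear convergence, stochastic optimization, ranking SVM, importance sampling

## 1. INTRODUCTION

AUC is the probability that a scoring function ranks a random positive example above a random negative one [2]. It is a natural criterion when the classes are imbalanced, and a large literature is devoted to optimizing it [4]. The main computational obstacle is that $n$ examples produce on the order of $n^2$ pairwise loss terms.

For the square loss, the pairwise risk can be rewritten as a saddle point problem over single examples [3]. Natole, Ying and Lyu [1] used this to design SPDAM, a mini-batch primal-dual algorithm that converges linearly on a finite training set. Their approach has two limitations. It relies on expanding a square, and they close by asking whether the reformulation extends to the logistic or hinge loss. Also, the number of iterations grows polynomially as the regularization parameter tends to zero. Behind both lies a more basic question. Can the pairwise risk be minimized to high accuracy, regardless of conditioning, with the efficiency known for ordinary classification?

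A polynomial gap separates the two problems. Interior point methods minimize the ordinary hinge risk in $\tilde O(\sqrt d)$ iterations, each costing about one pass over the data plus work depending only on $d$ [8, 9]. Applied to AUC, these methods have to visit every pair. Cutting-plane methods avoid the pairs but use $\tilde O(d)$ passes [6, 7].

In this work, we obtain both advantages at once. Our algorithm, SESAM, learns a linear scoring function under the pairwise hinge, squared hinge or logistic loss, given a bound on the norm of a minimizer. It takes $\tilde O(\sqrt d)$ iterations. Each one makes polylogarithmically many passes over the examples and processes a mini-batch of $\tilde O(d^{3/2})$ pairs. The total cost in exact arithmetic is
$$\tilde O\big(\sqrt d\,\mathrm{nnz}+d^{\omega+1}\big).$$

SESAM does not use a reformulation over single examples. It maintains an ellipsoid around the current iterate and smooths each pairwise loss according to the width of the ellipsoid in the direction of that pair. Thus one $d\times d$ matrix replaces the $n^2$ weights and dual variables of an interior point method.

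The remaining sections are arranged as follows. Section 2 reviews earlier work. Section 3 states the problem and constructs the smoothing. Section 4 presents SESAM and proves its convergence. Section 5 applies the result to the standard losses, and section 6 concludes.

## 2. RELATED WORK

Stochastic AUC maximization has been studied most thoroughly for the square loss. Following the saddle point formulation of Ying et al. [3], linear rates were obtained by primal-dual and variance reduction methods [1, 10, 11]. These rates depend polynomially on a condition number. Yang et al. [12] treated general convex losses through Bernstein polynomials. Their min-max problem is only weakly convex, and the rate is sublinear.

Batch methods exploit the fact that sorting the scores gives the pairwise hinge risk and a subgradient in nearly linear time [5, 13]. This idea also underlies truncated Newton methods for the squared hinge loss [14]. For the hinge loss with regularization parameter $\lambda$, bundle methods take $O(1/(\lambda\varepsilon))$ iterations, and smoothing reduces this to $O(1/\sqrt{\lambda\varepsilon})$ [4, 15]. Combining the sorting idea with a general cutting-plane method [6, 7] gives $\tilde O(d\,\mathrm{nnz}+d^3)$ operations. For $n\ge d$, this is the best earlier bound known to us that is polylogarithmic in both accuracy and conditioning.

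Faster algorithms are known for sums over single examples. Lee and Sidford [8, 9] solve the corresponding linear programs in $\tilde O(\sqrt d\,\mathrm{nnz}+d^{2.5})$ operations. For dense data, van den Brand et al. [16] achieve $\tilde O(nd+d^{2.5})$, and Liu et al. [17] achieve $\tilde O(nd+d^6\sqrt n)$ for general losses described by barriers. These methods keep variables for every loss term, so on balanced AUC problems they cost at least order $n^2$.

Several of our tools come from earlier work. The ellipsoid plays the role of Lewis weights [8, 18], and far from a steep kink our penalty behaves like the one defining the Lewis weight barrier of [8]. Near a kink it is a randomized smoothing [20]. Optimizing the shape of a smoothing against a log-determinant is familiar from Gaussian variational inference [19]. Apers and Gribling [21] estimate barrier derivatives by sampling rows in a quantum interior point method. We also use the recursive estimator of SARAH [22], and we estimate widths by random projection as in [23]. The new ingredients are the capped smoothing of section 3.2, the conditioning bound for it, and the sampler for pairs.

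## 3. PROBLEM STATEMENT

Let $x_1,\dots,x_n\in\mathbb R^d$ be the training inputs, and let $\mathrm{nnz}$ be $n$ plus their total number of non-zero entries. We count exact operations on real numbers, including elementary functions and draws of standard random variables. Multiplying two $d\times d$ matrices costs $O(d^\omega)$. The letter $C$ denotes absolute constants that may change from line to line.

### 3.1. AUC Optimization

Let $\mathcal P$ be the set of pairs $(i,j)$ with $i$ positive and $j$ negative. More generally, the examples may be divided into disjoint groups, with $\mathcal P$ containing the positive-negative pairs within each group. We assume $\mathcal P\neq\emptyset$ and minimize
$$f(\mathbf w)=\frac1{|\mathcal P|}\sum_{(i,j)\in\mathcal P}\ell\big(\mathbf w^\top(x_i-x_j)\big)+\sum_{i=1}^d\Omega(w_i)+\frac\lambda2\|\mathbf w\|^2 .\tag{1}$$

**Definition 3.1.** A *spline of order $k$* is an affine function plus at most $k$ *pieces*
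$$r\mapsto\int_{I_l}(r-c)_+\,\varphi_l(c)\,dc .$$
Here $I_l$ is a compact interval of length $\beta_l>0$, and $\varphi_l$ is a polynomial of degree at most $k$ with $0<\max_{I_l}\varphi_l\le2\min_{I_l}\varphi_l$. We write $\gamma_l=\int_{I_l}\varphi_l$, so that $\gamma_l/(2\beta_l)\le\varphi_l\le2\gamma_l/\beta_l$ on $I_l$.

**Assumption 3.1.** The functions $\ell$ and $\Omega$ are given splines of order $k\ge1$. A known number $B\ge2$ bounds $\|x_i\|$, $|\ell'|$, $\ell''$, $|\Omega'|$, $\Omega''$, $\lambda$ and $1/\lambda$.

For $\varepsilon\in(0,1)$, put $N=k(n+d)^2$ and $L=\log(NB/\varepsilon)$. The notation $\tilde O$ hides polynomial factors in $k$ and $L$. Since $B$ enters only through its logarithm, non-smooth and unregularized problems can be treated by approximation, as we show in section 5.

The following fact is the usual sorting argument [5].

**Proposition 3.1.** *The value $f(\mathbf w)$ and the gradient $\nabla f(\mathbf w)$ can be computed in $\tilde O(\mathrm{nnz}+d)$ operations.*

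*Proof:* Sort the scores $\mathbf w^\top x_i$ within each class of each group. For a fixed example, its partners split into $O(k)$ consecutive ranges on which $\ell$ is a polynomial in the score difference. Prefix sums of powers of the scores give the sums of $\ell$ and $\ell'$ over each range. This yields the value, and the coefficient of each $x_i$ in the gradient. ∎

### 3.2. Capped Smoothing of the Loss

Write $f(\mathbf w)=\sum_e\ell_e(a_e^\top\mathbf w)$. There are three kinds of *terms*:

- pair terms, with $a_e=x_i-x_j$ and $\ell_e=\ell/|\mathcal P|$;
- $d$ penalty terms, with $a_e$ a coordinate vector and $\ell_e=\Omega$;
- $d$ ridge terms, with $a_e$ a coordinate vector and $\ell_e(r)=\lambda r^2/2$.

There are at most $(n+d)^2$ terms. Those with $a_e=0$ are constant, and we ignore them. Set
$$p=20+\lceil(\log_2N)/24\rceil,\qquad A=\exp(25)\,p^2 .$$
Let $\psi$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\psi''(z)=(1-|z-1|)_+$. Then $0\le\psi',\psi''\le1$, and $\psi(z)=z-1$ for $z\ge2$.

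Fix a pair or penalty term, a point $r$, a width $\sigma>0$ and a temperature $\mu>0$. For each piece $l$ of $\ell_e$, define its steepness and damping factor by
$$A_l=\frac{\gamma_l\sigma^2}{\mu(\sigma+\beta_l)},\qquad \chi_l=\exp\big(-\psi(\log(A_l/A))\big).$$
The product $\chi_lA_l$ is non-decreasing in $A_l$. It equals $A_l$ when $A_l\le A$, and otherwise lies in $[A,3A]$. Put
$$P_l=\frac{\chi_l\,\sigma}{2p\mu}\int_{I_l}\alpha^p\,\varphi_l(c)\,dc,\qquad \alpha=\frac{\sigma}{\sigma+|r-c|},\qquad P=\sum_lP_l .\tag{2}$$
For a ridge term, put $P=\lambda\sigma^2/(2\mu)$ instead. In all cases the smoothed loss is
$$\Lambda(r,\sigma,\mu)=\ell_e(r)/\mu+P .$$

When $\chi_l=1$, adding $P_l$ convolves the piece with a density whose tails are polynomial. Such tails allow us to sample pairs using only rough estimates of $\sigma$. The cap prevents distant but very steep pieces from dominating.

Let $s=\log\sigma$, and let $\partial$ without a subscript denote $-\mu\,\partial/\partial\mu$. Define
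$$\tau=\partial_sP,\qquad g=\sigma\,\partial_rP,\qquad H=\begin{pmatrix}\sigma^2\Lambda_{rr}&\sigma\Lambda_{rs}\\ \sigma\Lambda_{rs}&\Lambda_{ss}\end{pmatrix}.$$
We also need the explicit function
$$U_l(D,\sigma)=\chi_lA_l\Big(\frac{\sigma}{\sigma+D}\Big)^{p-1}\frac{\sigma+\beta_l}{\sigma+\beta_l+D}.\tag{3}$$

**Proposition 3.2.** *(a) With $D=\operatorname{dist}(r,I_l)$, we have $U_l(D,\sigma)/(11p^2)\le P_l\le U_l(D,\sigma)$.*

*(b) Near any point where $P\le4$, the function $\Lambda$ is $C^2$. At such a point,*
$$P\le\tau\le(p+1)P,\qquad |g|\le pP,\qquad|\partial g-g|\le pP,\qquad|\partial\tau|\le3\tau .$$

*(c) There is an absolute constant $\alpha_0>0$ such that, wherever $P\le4$, every $q=(\xi,\zeta)^\top$ satisfies*
$$\frac{\alpha_0^2}{18}\Big(P-\frac1{8(p+1)(n+d)^2}\Big)\xi^2+\frac P2\zeta^2\ \le\ q^\top Hq\ \le\ Cp^2P\,\|q\|^2 .$$

*Proof:* For a ridge term, $\tau=\partial\tau=2P$, $g=0$ and $H=\operatorname{diag}(2P,4P)$, so (b) and (c) hold. We consider the other terms.

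(a) Let $z=\sigma+D$. Take a subinterval of $I_l$ of length $\min(\beta_l,z/p)$ that contains the point nearest to $r$. On it, $\sigma+|r-c|\le(1+1/p)z$. This gives the lower bound below, and direct integration gives the upper bound:
$$\frac{\exp(-1)}{p}\,\frac{\beta_lz}{\beta_l+z}\ \le\ \Big(\frac z\sigma\Big)^p\int_{I_l}\alpha^p\,dc\ \le\ \min\Big(\beta_l,\frac{2z}{p-1}\Big)\ \le\ \frac{2\beta_lz}{\beta_l+z}.$$
Inserting these estimates and the bounds on $\varphi_l$ into (2) proves (a).

(b) We first show that, when $P\le4$,
$$A_l\ge A\quad\Longrightarrow\quad p(1-\alpha)\ge10\ \text{ for all }c\in I_l .\tag{4}$$
If the conclusion fails, then $D<20\sigma/p$. Hence $U_l(D,\sigma)\ge A(1+20/p)^{-p}\ge\exp(5)p^2$. By (a), this gives $P_l>4$, a contradiction.

If $A_l<A$, then $\chi_l=1$ nearby. The function $(r-c)_++\sigma\alpha^p/(2p)$ is $C^2$, since its $r$-derivative is $\alpha^{p+1}/2$ for $r\le c$ and $1-\alpha^{p+1}/2$ for $r\ge c$. If $A_l\ge A$, then $r\notin I_l$ by (4), so the piece is locally affine and $P_l$ is $C^2$. Thus $\Lambda$ is $C^2$. In both cases, $H$ is obtained by differentiating the integrand of (2) twice at the points $c\ne r$.

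Let $\nu=-\partial_s\log\chi_l$ and $\nu'=\partial_s\nu$. The first two $s$-derivatives of $\log A_l$ lie in $[1,2]$ and $[-1/4,0]$. Therefore
$$0\le\nu\le2,\qquad|\nu'|\le4,\qquad0\le\partial\nu\le2,$$
and all three quantities vanish when $A_l<A$.

Applying $\partial_s$ multiplies the integrand of (2), including its prefactor, by $1+p(1-\alpha)-\nu$. By (4), this factor lies in $[1,p+1]$. Applying $\sigma\partial_r$ multiplies the integrand by $\pm p\alpha$, and applying $\partial$ multiplies it by $1-\psi'\in[0,1]$. Together with the bound on $\partial\nu$, these facts give the four inequalities.

(c) Differentiate twice along the line in the $(r,s)$ plane with velocity $(\sigma\xi,\zeta)$. With $Y=\alpha(\zeta+\operatorname{sign}(r-c)\xi)$, the integrand is multiplied by
$$\begin{aligned}Q&=\big((p+1-\nu)\zeta-pY\big)^2+pY^2-(p\alpha+\nu')\zeta^2\\&=p(p+1)\Big(Y-\frac{p+1-\nu}{p+1}\zeta\Big)^2+\Big[\frac{(p+1-\nu)^2}{p+1}-p\alpha-\nu'\Big]\zeta^2 .\end{aligned}$$
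The first line gives $Q\le Cp^2\|q\|^2$. The bracket is at least $1+p(1-\alpha)-2\nu-\nu'$, which is at least $1$ by (4). Hence $|\zeta|\le\sqrt Q$, $|Y|\le2\sqrt Q$ and $\alpha|\xi|\le3\sqrt Q$. It follows that
$$Q\ge\alpha^2\xi^2/18+\zeta^2/2 .$$

It remains to bound the part of $P$ that comes from $\alp\!ha\le\alpha_0$. Since $\int_{I_l}\alpha^2dc\le\min(\beta_l,2\sigma)$, piece $l$ contributes at most
$$(3/p)\,\alpha_0^{p-2}\chi_lA_l\le Cp\,\alpha_0^{p-2}.$$
As $N\le2^{24p}$ and $p\ge20$, a small enough absolute $\alpha_0$ makes this at most $1/(8(p+1)N)$. Summing over the pieces completes the proof. ∎

## 4. STOCHASTIC ELLIPSOIDAL SMOOTHING FOR AUC MAXIMIZATION

A *state* is a triple $\theta=(\mathbf w,M,\mu)$, where $M$ is an invertible $d\times d$ matrix. For each term, put
$$r_e=a_e^\top\mathbf w,\qquad b_e=M^\top a_e,\qquad\sigma_e=\|b_e\|,\qquad\bar b_e=b_e/\sigma_e .$$
The quantities $\Lambda_e,P_e,\tau_e,g_e,H_e$ are evaluated at $(r_e,\sigma_e,\mu)$. The *residual* of the state is $Z=(u,S-I)$, where
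$$u=\sum_e(\partial_r\Lambda_e)\,b_e=\frac{M^\top\nabla f(\mathbf w)}\mu+\sum_eg_e\bar b_e,\qquad S=\sum_e\tau_e\bar b_e\bar b_e^\top .\tag{5}$$
For a vector $v$ and a symmetric matrix $\Delta$, we use the norm $\|(v,\Delta)\|^2=\|v\|^2+\|\Delta\|_F^2$. The residual is the gradient of $\sum_e\Lambda_e-\log|\det M|$ in the local coordinates $(\mathbf w+Mv,\,M(I+\Delta))$.

The algorithm keeps $Z$ small while it lowers $\mu$. Computing $Z$ directly would require the widths of all pairs, so we estimate its increments. For any reference point $\mathbf w^\circ$,
$$Z(\theta)=\Big(\frac{M^\top\nabla f(\mathbf w^\circ)}{\mu},-I\Big)+\sum_ez_e(\theta;\mathbf w^\circ),\tag{6}$$
where
$$z_e(\theta;\mathbf w^\circ)=\big(\phi_e\bar b_e,\ \tau_e\bar b_e\bar b_e^\top\big),\qquad\phi_e=\sigma_e\Big(\partial_r\Lambda_e-\frac{\ell_e'(a_e^\top\mathbf w^\circ)}\mu\Big).$$

Let $C_0,C_1,C_2$ be sufficiently large absolute constants, chosen in this order. The parameters are
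$$\begin{gathered}K=C_0p^2,\qquad\rho=\frac1{108K},\qquad\eta=\frac\rho{3K^2},\qquad h=\frac{\eta}{K\sqrt d},\\ \mu_0=\Big(\frac{24dB^3}\eta\Big)^2,\qquad T=\Big\lceil\frac{C_1L}h\Big\rceil,\qquad m=\frac{C_2T}{\eta^2}.\end{gathered}\tag{7}$$

**TABLE 1 |** Pseudo-code of Stochastic Ellipsoidal Smoothing for AUC Maximization (SESAM).

> 1. Set $\mathbf w_0=0$, $M_0=\sqrt{\mu_0/\lambda}\,I$ and $\hat Z_0=0$.
> 2. **For** $t=0,\dots,T-1$ **do**
>    - With $(v,\Delta)=-\hat Z_t/K$, set
>    $$\mathbf w_{t+1}=\mathbf w_t+M_tv,\qquad M_{t+1}=M_t(I+\Delta),\qquad\mu_{t+1}=\mu_t\exp(-h).$$
>    - Using Lemma 4.4, draw independent Poisson counts $n_e$ with means $\pi_e\ge mP_e(\theta_t)$.
>    - Set
>    $$\hat Z_{t+1}=\hat Z_t+\Big(\Big(\frac{M_{t+1}}{\mu_{t+1}}-\frac{M_t}{\mu_t}\Big)^{\!\top}\nabla f(\mathbf w_t),\,0\Big)+\sum_{e:\,n_e>0}\frac{n_e}{\pi_e}\big[z_e(\theta_{t+1};\mathbf w_t)-z_e(\theta_t;\mathbf w_t)\big].$$
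> 3. **Output** $\mathbf w_T$.

**Theorem 4.1.** *Under Assumption 3.1, the following holds with probability at least $2/3$. For every $t\le T$, SESAM satisfies*
$$f(\mathbf w_t)-\min f\le(NB)^C\exp\Big(-\frac{t}{C\sqrt d\,\log^8N}\Big).$$
*After $T=O(\sqrt d\,L\log^8N)$ iterations the error is at most $\varepsilon$, and the total number of operations is $\tilde O(\sqrt d\,\mathrm{nnz}+d^{\omega+1})$.*

We make two comments before the proof. First, the contraction rate does not involve $\lambda$, the feature norms or the smoothness of the loss. Second, keeping the best of $O(\log(1/\delta))$ independent runs, each with an operation limit, raises the success probability to $1-\delta$.

The proof uses four lemmas. Call a state *good* if $P_e\le4$ for every term and $\|Z\|\le1/2$. At a good state all $\tau_e$ are non-negative, so
$$\tfrac12I\preceq S\preceq\tfrac32I,\qquad P_e\le\tau_e\le\tfrac32,\qquad\sum_e\tau_e\le\tfrac32d .\tag{8}$$
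Moreover, any numbers $c_e$ with $|c_e|\le\tau_e$ satisfy
$$\Big\|\sum_ec_e\bar b_e\Big\|\le\tfrac32\sqrt d,\qquad\Big\|\sum_ec_e\bar b_e\bar b_e^\top\Big\|_F\le\tfrac32\sqrt d .\tag{9}$$
The first inequality follows from (8) by Cauchy-Schwarz. The second holds because the matrix lies between $-S$ and $S$.

The first lemma is the key estimate. In local coordinates, the condition number is polylogarithmic in $N$.

**Lemma 4.1.** *Suppose that a good state moves with velocity $\dot{\mathbf w}=Mv$, $\dot M=M\Delta$, $\dot\mu=-h\mu$, where $\Delta$ is symmetric. Then*
$$\dot Z=\mathcal J(v,\Delta)+(\Delta u,0)+h\,\partial Z .$$
*Here $\mathcal J$ is a self-adjoint operator depending on the state, with spectrum in $[1/K,K]$, and $\|\partial Z\|\le K\sqrt d$.*

*Proof:* Put $q_e=(\xi_e,\zeta_e)^\top=(\bar b_e^\top v,\ \bar b_e^\top\Delta\bar b_e)^\top$. Then $\dot r_e=\sigma_e\xi_e$, $\dot\sigma_e=\sigma_e\zeta_e$ and $\dot{\bar b}_e=\Delta\bar b_e-\zeta_e\bar b_e$. Differentiating (5) gives the stated formula, with
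$$\mathcal J(v,\Delta)=\Big(\sum_e(H_eq_e)_1\bar b_e,\ \ \sum_e\big[(H_eq_e)_2-2\tau_e\zeta_e\big]\bar b_e\bar b_e^\top+\Delta S+S\Delta\Big).$$
This is the self-adjoint operator of the quadratic form
$$\sum_eq_e^\top H_eq_e+2\sum_e\tau_e\big(\|\Delta\bar b_e\|^2-\zeta_e^2\big).$$
Note that $|\zeta_e|\le\|\Delta\bar b_e\|$, $\sum_e\tau_e\xi_e^2=v^\top Sv$ and $\sum_e\tau_e\|\Delta\bar b_e\|^2=\operatorname{tr}(\Delta S\Delta)$. By Proposition 3.2 and (8), the form is at most $Cp^2\|(v,\Delta)\|^2$ and at least
$$\frac{\alpha_0^2}{18(p+1)}\Big(v^\top Sv-\frac{\|v\|^2}8\Big)+\frac{\operatorname{tr}(\Delta S\Delta)}{2(p+1)}\ \ge\ \frac{\|(v,\Delta)\|^2}{Cp}.$$
Finally,
$$\partial u=u+\sum_e(\partial g_e-g_e)\bar b_e,\qquad\partial S=\sum_e(\partial\tau_e)\bar b_e\bar b_e^\top .$$
Proposition 3.2(b) and (9) give $\|\partial Z\|\le Cp\sqrt d$. The claims follow for large $C_0$. ∎

**Lemma 4.2.** *Let $\theta=(\mathbf w,M,\mu)$ be good, with $\|Z(\theta)\|\le\rho$ and $\|\hat Z-Z(\theta)\|\le\eta$. Let $\theta'$ be the next state of SESAM. Then $\theta'$ is good, $\|Z(\theta')\|\le\rho$, and*
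$$\sum_e\frac{\|z_e(\theta';\mathbf w)-z_e(\theta;\mathbf w)\|^2}{P_e(\theta)}\le C .\tag{10}$$
*Terms with $P_e=0$ are affine, have $z_e\equiv0$, and are omitted.*

*Proof:* The step satisfies $\|(v,\Delta)\|\le2\rho/K$. Consider the path
$$\big(\mathbf w+\vartheta Mv,\ M(I+\vartheta\Delta),\ \mu\exp(-\vartheta h)\big),\qquad0\le\vartheta\le1 .$$
Its velocity in the sense of Lemma 4.1 is $((I+\vartheta\Delta)^{-1}v,\,(I+\vartheta\Delta)^{-1}\Delta)$, whose matrix component is symmetric. This velocity has norm at most $4\rho/K$ and differs from $(v,\Delta)$ by at most $8\rho^2/K^2$.

As long as the path stays good, Lemma 4.1 gives $\|\dot Z\|\le4\rho+2\rho/K+\eta\le6\rho$. Thus $\|Z\|\le7\rho<1/2$, and (8) gives $P_e\le3/2<4$. By continuity, the entire path is good.

Let $\bar{\mathcal J}$ be the average of $\mathcal J$ along the path. Integration gives
$$Z(\theta')=\Big(I-\frac{\bar{\mathcal J}}K\Big)Z(\theta)-\frac{\bar{\mathcal J}}K\big(\hat Z-Z(\theta)\big)+\mathcal R,$$
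where
$$\|\mathcal R\|\le K\cdot\frac{8\rho^2}{K^2}+\frac{4\rho}K\cdot7\rho+hK\sqrt d=2\eta .$$
Hence $\|Z(\theta')\|\le(1-K^{-2})\rho+3\eta=\rho$.

To prove (10), let $\delta_e=|\bar b_e^\top v|+\|\Delta\bar b_e\|+h$, evaluated at $\theta$. Then $\delta_e\le1/K$. Along the path, $\dot r_e$ and $\dot b_e$ are constant, and $\sigma_e$ stays above half its initial value. So $\|q_e\|$ and $\|\dot{\bar b}_e\|$ are at most $2\delta_e$. Differentiation gives
$$\dot\tau_e=(H_eq_e)_2+h\,\partial\tau_e,\qquad\dot\phi_e=(\zeta_e+h)\phi_e+(H_eq_e)_1+h(\partial g_e-g_e).$$
The proof of Proposition 3.2(c) shows that $0\preceq H_e\preceq Cp^2P_eI$. Therefore
$$|\dot\tau_e|+|\dot\phi_e|\le CK\delta_e(\tau_e+|\phi_e|).$$
Initially $\phi_e=g_e$, so Gronwall's inequality gives $\tau_e+|\phi_e|\le Cp\,\tau_e(\theta)$ throughout. It follows that
$$\|z_e(\theta';\mathbf w)-z_e(\theta;\mathbf w)\|\le CKp\,\tau_e(\theta)\,\delta_e .$$
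By (8), $\sum_e\tau_e\delta_e^2\le C(\|(v,\Delta)\|^2+dh^2)\le C\rho^2/K^2$. The left side of (10) is thus at most $Cp^3\rho^2\le C$. ∎

**Lemma 4.3.** *At a good state, $\|\nabla f(\mathbf w)\|^2\le CB^3p^2d\,\mu$ and $f(\mathbf w)-\min f\le CB^4p^2d\,\mu$.*

*Proof:* By (5), (9) and Proposition 3.2(b), $\|M^\top\nabla f(\mathbf w)\|\le Cp\sqrt d\,\mu$. Since $\int_{\mathbb R}\alpha^pdc=2\sigma/(p-1)$, every term satisfies $\tau_e\le\sigma_e^2\sup\ell_e''/\mu$. Hence
$$\tfrac12I\preceq S\preceq\frac1\mu M^\top\Big(\sum_e(\sup\ell_e'')\,a_ea_e^\top\Big)M\preceq\frac{6B^3}\mu M^\top M .$$
This bounds the smallest singular value of $M$ from below and proves the first claim. The second follows from $\lambda$-strong convexity. ∎

The last lemma draws the mini-batch without listing the pairs.

**Lemma 4.4.** *Let $\theta$ be good, with $\mu_T\le\mu\le\mu_0$. There is a randomized preparation step that succeeds with probability at least $1-1/(10T)$. Given any successful outcome, we can draw independent Poisson counts $n_e$ whose means satisfy*
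$$mP_e\le\pi_e\le Cp^2mP_e ,$$
*and list the non-zero counts with their means. The expected cost is $\tilde O(\mathrm{nnz}+d^2)$.*

*Proof:* Penalty and ridge terms are handled individually in $\tilde O(d^2)$ operations. For pair terms there are three steps.

*Widths.* Let $\Pi$ be a suitably scaled Gaussian matrix with $O(p^2\log(nT))$ rows. Compute $\Pi M^\top$ and then all the vectors $\tilde x_i=\Pi M^\top x_i$. By the Johnson-Lindenstrauss lemma [24], with the required probability every pair $e=(i,j)$ satisfies
$$\sigma_e\le\tilde\sigma_e:=\|\tilde x_i-\tilde x_j\|\le(1+1/p)\sigma_e .$$
The function $U_l$ in (3) is non-increasing in $D$ and non-decreasing in $\sigma$. For $a\ge1$, it satisfies $U_l(D,a\sigma)\le a^{p+2}U_l(D,\sigma)$. Extend it by $U_l(D,0)=0$. With $D_{el}=\operatorname{dist}(r_e,I_l)$, Proposition 3.2(a) shows that
$$\pi_e=m\sum_lU_l(D_{el},\tilde\sigma_e)$$
has the required size. Sums of independent Poisson variables are Poisson, so we may treat each piece $l$ separately.

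*Blocks.* Put $D_0=\mu/(2Bk)$. Divide the pairs into the class $D_{el}\in[0,D_0]$ and the classes $D_{el}\in(2^aD_0,2^{a+1}D_0]$ for integers $a\ge0$. Lemma 4.3 and strong convexity give $|r_e|\le\exp(O(L))$, while $D_0\ge\exp(-O(L))$. So only $O(L)$ consecutive classes can occur.

Each class confines $r_e$ to at most two intervals. For one interval, the partners of a positive example form a consecutive range of the sorted negative examples of its group. Decompose these ranges into dyadic ranges. This partitions the class into blocks $G^+\times G^-$, with $\sum(|G^+|+|G^-|)=O(n\log n)$.

For a block, let $\underline D$ be the lower endpoint of its class and put $V(\sigma)=U_l(\underline D,\sigma)$. Every pair in the block satisfies
$$U_l(D_{el},\sigma)\le V(\sigma)\le2^pU_l(D_{el},\sigma)+\frac1{k|\mathcal P|}.\tag{11}$$
The additive term is needed only in the first class, when $\sigma<D_0$. In that case $V(\sigma)\le\gamma_lD_0/\mu$, and $\gamma_l\le2B/|\mathcal P|$.

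*Rejection sampling.* In each block, choose $j_0\in G^-$ uniformly. For every example $i$ of the block, put $Q_i=V(2\|\tilde x_i-\tilde x_{j_0}\|)$. The triangle inequality and monotonicity give $V(\tilde\sigma_{ij})\le Q_i+Q_j$.

For each $i\in G^+$, draw a Poisson number of independent uniform partners in $G^-$, with mean $mQ_i|G^-|$. Do the same with the two sides exchanged. Keep each proposed pair $e=(i,j)$ independently with probability
$$U_l(D_{el},\tilde\sigma_e)/(Q_i+Q_j).$$
Whatever $j_0$ is, the retained counts are independent Poisson variables with means $mU_l(D_{el},\tilde\sigma_e)$.

It remains to count the proposals. Since $\|\tilde x_j-\tilde x_{j_0}\|\le\tilde\sigma_{ij}+\tilde\sigma_{ij_0}$, we have
$$Q_i+Q_j\le V(4\tilde\sigma_{ij})+2V(4\tilde\sigma_{ij_0}).$$
Averaging over $j_0$, the expected number of proposals in the block is at most $Cm4^p\sum_eV(\sigma_e)$. Sum over blocks and pieces, using (11), Proposition 3.2(a) and (8). The total is $O(m8^pp^2d)$.

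Our choice of $p$ gives $8^p=O(N^{1/8})$, and $m=\tilde O(\sqrt d)$. By Young's inequality, the expected number of proposals is therefore
$$\tilde O\big(d^{3/2}(n+d)^{1/4}\big)=\tilde O(n+d^2).$$
Each proposal costs $\tilde O(1)$, because it uses only scores and sketches. ∎

We can now prove Theorem 4.1.

*Proof:* At $\theta_0$, each ridge term has $P_e=1/2$. Together these terms contribute $0$ to $u$ and $I$ to $S$. Every other term has $P_e\le\sigma_e\sup|\ell_e'|/(p\mu_0)$, and the sum over those terms satisfies
$$\sum_e\frac{\sigma_e\sup|\ell_e'|}{\mu_0}\le\frac{2B^2+dB}{\sqrt{\lambda\mu_0}}\le\frac\eta8 .$$
By Proposition 3.2(b), $\theta_0$ is good and $\|Z(\theta_0)\|\le\eta/2$.

Let $E_t=\hat Z_t-Z(\theta_t)$. Stop the process when $\|E_t\|>\eta$ or a preparation step fails. Until then, Lemma 4.2 shows inductively that every state is good, with residual at most $\rho$. By (6),
$$E_{t+1}-E_t=\sum_e\Big(\frac{n_e}{\pi_e}-1\Big)\big[z_e(\theta_{t+1};\mathbf w_t)-z_e(\theta_t;\mathbf w_t)\big].$$
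The state $\theta_{t+1}$ is fixed before the counts are drawn. So this increment has conditional mean zero, and by (10) its conditional second moment is at most $C/m$. Doob's inequality for the stopped martingale gives
$$\Pr\Big(\max_{t\le T}\|E_t-E_0\|>\frac\eta2\Big)\le\frac{4CT}{m\eta^2}\le\frac1{10}.$$
Preparation steps fail with total probability at most $1/10$. If neither event occurs, Lemma 4.3 gives
$$f(\mathbf w_t)-\min f\le CB^4p^2d\,\mu_0\exp(-ht)\qquad(t\le T).$$
Since $1/h=324K^4\sqrt d$, this is the claimed rate. For large $C_1$, the final error is at most $\varepsilon$.

We turn to the cost of an iteration before the stopping time. The gradient and the sampler cost $\tilde O(\mathrm{nnz}+d^2)$ in expectation. The expected batch size is $O(p^2md)=\tilde O(d^{3/2})$. Process the batch in sets of $d$ terms. For each set, the old and new vectors $b_e$ and their weighted outer-product sums take $O(1)$ matrix multiplications. The scalar coefficients cost $\tilde O(1)$ per term, because substituting $z=\sigma+|r-c|$ turns the integrands into Laurent polynomials.

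The expected cost of an iteration is thus $\tilde O(\mathrm{nnz}+d^{\omega+1/2})$. Sum over the iterations and apply Markov's inequality with failure probability $1/10$. All conclusions then hold with probability at least $7/10$. ∎

## 5. APPLICATION TO STANDARD LOSSES

In this section, we derive the result announced in the introduction and compare it with existing bounds.

### 5.1. Hinge, Squared Hinge and Logistic Losses

**Corollary 5.1.** *Let $\ell(r)$ be $(1-r)_+$, $(1-r)_+^2$ or $\log(1+\exp(-r))$. For $\lambda_1,\lambda_2\ge0$, let*
$$F(\mathbf w)=\frac1{|\mathcal P|}\sum_{(i,j)\in\mathcal P}\ell\big(\mathbf w^\top(x_i-x_j)\big)+\lambda_1\|\mathbf w\|_1+\frac{\lambda_2}2\|\mathbf w\|^2 .$$
*Suppose that $\|x_i\|\le\kappa$ and that $F$ has a minimizer of norm at most $R$, where $\kappa,R\ge1$ are known. With probability at least $2/3$, an $\varepsilon$-minimizer can be found in $\tilde O(\sqrt d)$ iterations and $\tilde O(\sqrt d\,\mathrm{nnz}+d^{\omega+1})$ operations. The hidden factors are polynomial in*
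$$L'=\log\big(nd\kappa R(2+\lambda_1+\lambda_2)/\varepsilon\big).$$

When $\lambda_2>0$, one may take $R=\max(1,\sqrt{2/\lambda_2})$.

*Proof:* We approximate the loss on $[-4\kappa R,4\kappa R]$, and the scalar penalty on $[-2R,2R]$, by splines. A quadratic part is represented exactly by one piece. A kink is replaced by a piece with constant density on an interval of length $\exp(-CL')$.

For the logistic loss, $\ell''(r)=1/(4\cosh^2(r/2))$. Let $J=\lceil CL'\rceil$. Discard the curvature outside $[-J,J]$, where it is at most $\exp(-J)$. Divide $[-J,J]$ into intervals of length $1/2$. On each of them, $\ell''\ge\exp(-J)/4$, and $\ell''$ varies by a factor of at most $\exp(1/2)$.

The function $\ell''$ is analytic and bounded by $1$ in the strip $|\operatorname{Im}r|\le1$. Its Taylor polynomial of degree $k$ at the midpoint of an interval therefore has error at most $4^{-k}$ there. For $k=O(J)$, this error is below both $\exp(-J)$ and $\ell''/20$. The polynomials then satisfy Definition 3.1. Integrate twice, matching $\ell(0)$ and $\ell'(0)$.

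In each case we obtain a convex objective $\bar F$ with $|\bar F-F|\le\varepsilon/8$ on the ball of radius $2R$. Apply Theorem 4.1 to
$$f(\mathbf w)=\bar F(\mathbf w)+\frac{\varepsilon}{2R^2}\|\mathbf w\|^2$$
with accuracy $\varepsilon/4$. Both $k$ and $\log B$ are $O(L')$.

At the assumed minimizer of $F$, we have $f\le\min F+5\varepsilon/8$. So the output has $f\le\min F+7\varepsilon/8$. On the sphere of radius $2R$, however, $f\ge\min F+15\varepsilon/8$. By convexity the output lies inside this sphere, and hence it satisfies $F\le\min F+\varepsilon$. ∎

The corollary also covers ranking with ordered labels, where $\mathcal P=\{(i,j):y_i>y_j\}$. A balanced binary tree on the label values partitions this set into groups, using $O(\log n)$ copies of each example.

### 5.2. Comparison With Existing Algorithms

**TABLE 2 |** Cost of minimizing the pairwise hinge risk, up to logarithmic factors. The first row assumes bounded features and a ridge parameter $\lambda$. The interior point bounds concern the linear programming formulation.

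| Method | Operations |
|---|---|
| Smoothing and acceleration [15] | $(\mathrm{nnz}+d)/\sqrt{\lambda\varepsilon}$ |
| Cutting planes with sorting [5–7] | $d\,\mathrm{nnz}+d^3$ |
| Interior point method on all pairs [9] | $\sqrt d\,n\,\mathrm{nnz}+d^{2.5}$ |
| Dense interior point method on all pairs [16] | $n^2d+d^{2.5}$ |
| **SESAM** | $\sqrt d\,\mathrm{nnz}+d^{\omega+1}$ |

For $\mathrm{nnz}\ge d^{\omega+1/2}$, the last bound matches, up to logarithms, the bound of [9] for the ordinary hinge risk on the same examples.

Some structure in the loss is necessary for any such result. Convexity and smoothness alone do not suffice.

**Proposition 5.1.** *Suppose that the loss is accessible only through its values and derivatives at query points. There are instances with $d=1$, $|x_i|\le n^2$, a linear penalty and $1/2\le\ell''\le3/2$ on which reaching accuracy $n^{-8}/C$ with probability $2/3$ requires $\Omega(n^2)$ queries.*

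*Proof:* Let $n=2q$. Take the positive inputs $0,q,\dots,(q-1)q$ and the negative inputs $-1,\dots,-q$. Their differences are $1,\dots,q^2$. Choose the linear penalty so that $w=1$ is optimal for the loss $r^2/2$.

Fix a smooth function $b$ supported in $(-1/2,1/2)$, with $|b''|\le1/2$ and $b'(0)>0$. Let $\ell(r)=r^2/2\pm b(r-a)$, where the sign and $a\in\{1,\dots,q^2\}$ are uniformly random. The objective $F$ has $F'(1)=\pm ab'(0)/q^2$ and $F''\le3q^4/2$. Hence
$$F(1)-\min F\ge b'(0)^2/(3q^8).$$
By convexity, any point with smaller error reveals the sign through its position relative to $1$. Each query meets at most one of the $q^2$ possible supports of the perturbation. With $Q$ queries, the sign is therefore identified with probability at most $1/2+Q/(2q^2)$. ∎

## 6. CONCLUSION

We proposed a stochastic algorithm for the empirical AUC surrogate risk of linear scoring functions. It converges linearly for regularized spline objectives, at a rate independent of their conditioning. Given a bound on the norm of a minimizer, it solves the hinge, squared hinge and logistic problems to high accuracy in $\tilde O(\sqrt d)$ iterations without enumerating the pairs. The result is a complexity bound in exact arithmetic. Its constants are very large, and we have not evaluated the algorithm experimentally.

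Two questions remain. The first is whether batches of $\tilde O(d)$ pairs suffice, which would lower the additive term to $d^{\omega+1/2}$. The second is whether the method extends to convex surrogates of partial AUC, which are not sums of functions of a single score difference.
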